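# Coordinate Descent with Bernstein Penalties: The Exact Condition for Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact cyclic coordinate descent for least squares penalized by a Bernstein function. Let $\zeta$ be the maximum concavity of the penalty, with the predictors scaled to unit length. Zhang (2015) showed that the iterates have finite length when $\zeta<1$, by an argument that needs a coercive objective. We treat every $\zeta$ and assume neither coercivity nor bounded iterates. For penalties that are subanalytic at the origin, the iterates converge for all data if and only if $\zeta\le1$, that is, if and only if the thresholding operator is continuous. Their length is finite for $\zeta<1$ and can be infinite for $\zeta=1$. For every $\zeta>1$ there is a full-rank problem with nine predictors on which the iterates, started anywhere near zero, approach a cycle of noncritical points without meeting a tie. An explicit generic condition on the design restores finite length. We also treat proximal alternating linearized minimization.

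## 1. Introduction

Coordinate descent is a standard solver for regression with a nonconvex sparsity penalty (Breheny and Huang, 2011; Mazumder et al., 2011). Each update applies a scalar thresholding operator. For standardized predictors this operator is continuous exactly when the maximum concavity $\zeta$ of the penalty is at most one. Continuity is one of the statistical requirements of Fan and Li (2001). We show that it is also the exact requirement for the algorithm to converge on all data.

Zhang (2015) placed the logarithmic (LOG), exponential (EXP), linear-fractional (LFR) and kinetic energy plus (KEP) penalties in the class of Bernstein functions. The global convergence theorem of that paper gives finite length of the iterates when $\zeta<1$. It follows the Kurdyka–Łojasiewicz (KL) method of Attouch et al. (2013), Xu and Yin (2013) and Bolte et al. (2014). This method needs a cluster point, and it needs the objective to decrease by a multiple of the squared step.

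Both needs are restrictive. Zhang obtains a cluster point from coercivity, which fails for bounded penalties such as EXP and LFR whenever there are more predictors than observations. Later work assumes it instead. Jiao et al. (2021) prove linear convergence for the MCP and SCAD penalties provided that a cluster point exists, and ask whether this hypothesis can be removed. Yüzbaşı (2026) assumes bounded iterates for another bounded penalty.

The quadratic decrease fails as soon as $\zeta\ge1$. For $\zeta=1$, a value that Zhang's algorithm permits, the theory of Tseng (2001) concerns only cluster points. For discontinuous operators, Mazumder et al. (2011) caution that several limit points may occur. The convergence theorems we know in that regime restrict the design or change the algorithm. For the $\ell_q$ penalty, Marjanovic and Solo (2014) use a condition of restricted isometry type, and Zeng et al. (2015) shorten the step. For the $\ell_0$ penalty, Hazimeh and Mazumder (2020) insert spacer steps. The nonconvergence examples of Powell (1973) and Bolte and Pauwels (2020) use specially built objectives rather than penalized least squares.

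Our contributions are the following.

- We prove convergence for every design, response and starting point when $\zeta\le1$. At $\zeta=1$ the length can be infinite, so the finite-length argument cannot apply. We replace it with a Lipschitz selection of ascent directions and Young's inequality for Riemann–Stieltjes sums.
- We show that convergence fails for every Bernstein penalty with $\zeta>1$, whatever the tie-breaking rule. We also show that failure requires an exact linear relation among the correlations of the predictors.
- We prove a KL inequality that is uniform on unbounded level sets. It removes the cluster point hypothesis, also in the theorem of Jiao et al., and it applies to proximal alternating linearized minimization (PALM).

Section 2 lists the results we quote. Section 3 introduces the penalties and Section 4 the algorithms. Section 5 states the convergence theorems, Section 6 describes the designs that make them sharp, and Section 7 concludes. The appendices contain the auxiliary lemmas and the proofs.

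## 2. Preliminaries

Let $X\in\mathbb R^{n\times p}$ have columns $X_1,\dots,X_p$, and let $y\in\mathbb R^n$. The objective is
$$
F(b)=L(b)+\sum_{j=1}^pP(|b_j|),\qquad L(b)=\ell(Xb).
$$
Our main case is least squares, $\ell(u)=\frac12\|y-u\|^2$. For PALM we also consider the Huber loss and the logistic loss $\ell(u)=\sum_i\log(1+e^{-y_iu_i})$ with $y_i=\pm1$.

We write $\partial$ for the limiting subdifferential (Rockafellar and Wets, 1998). Thus $g\in\partial F(b)$ if and only if each $g_j-\nabla_jL(b)$ is a subgradient of $P(|\cdot|)$ at $b_j$. A point is *critical* if $0\in\partial F(b)$. It is a *coordinatewise minimizer* if no change of a single coordinate lowers $F$; such points are critical. The letter $C$ denotes a positive constant that may change from line to line.

We call a set or function *definable* if it is globally subanalytic. We use three published results.

**Fact 1** (van den Dries and Miller, 1996). Definable sets form an o-minimal structure. In particular, they are closed under first-order definitions, and a definable family of nonempty sets has a definable selection. A bounded definable function on $(0,s_0)$ is given near $0$ by a convergent power series in $s^{1/q}$ for some integer $q\ge1$.

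**Fact 2** (Bolte et al., 2007, Theorem 3.1). Let $G$ be continuous and subanalytic near $\xi$. There are $\gamma\in(0,1)$ and $C$ such that $|G(b)-G(\xi)|^\gamma\le C\|g\|$ for all $b$ near $\xi$ and all $g\in\partial G(b)$. (If $\xi$ is not critical, this is immediate.)

**Fact 3** (Fefferman and Shvartsman, 2018, Theorem 1.1). Assign a nonempty compact convex subset of $\mathbb R^p$ to each point of a metric space. Suppose that the restriction of this assignment to every set of at most $2^p$ points has a 1-Lipschitz selection. Then the whole assignment has a Lipschitz selection whose constant depends only on $p$.

## 3. Bernstein Penalty Functions

Zhang's penalty is $P(s)=\lambda\Phi(\alpha s)$, where $\Phi$ is a nonzero Bernstein function with $\Phi(0)=0$ and $\Phi'(\infty)=0$. Equivalently (Schilling et al., 2010),
$$
P(s)=\int_0^\infty(1-e^{-su})\,\nu(du)
$$
for a nonzero Lévy measure $\nu$ on $(0,\infty)$. On $(0,\infty)$ the function $P$ is analytic, with $P'>0$, $P''<0$, $P'''>0$ and $P''''<0$. Its maximum concavity is
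$$
\zeta=-P''(0+)\in(0,\infty].
$$
Some of our results use a regularity condition at the origin. Zhang's convergence proof also relies on it.

**Assumption A.** The restriction of $P$ to $[0,1]$ is definable.

The assumption holds whenever $P$ extends analytically across $0$. This covers Zhang's generalized Gamma family, which includes KEP, LOG, LFR and EXP and has $\zeta=\lambda\alpha^2$.

If $P$ is bounded and $X$ has a nontrivial kernel, then $F$ is not coercive. The KL inequality nevertheless holds uniformly just above each level.

**Proposition 1.** *Let $L$ be the least squares or Huber loss, and let Assumption A hold. For every $F_*\in\mathbb R$ there are $\eta,C>0$ and $\gamma\in(0,1)$ such that*
$$
(F(b)-F_*)^\gamma\le C\|g\|\quad\text{whenever } F_*<F(b)<F_*+\eta\text{ and } g\in\partial F(b). \tag{1}
$$
*Without Assumption A, the same holds on $\{b:\min_j|b_j|\ge\theta\}$ for each $\theta>0$. For the logistic loss it holds on bounded sets under Assumption A.*

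## 4. Sparse Estimation by Coordinate Updates

### 4.1 Thresholding Operators

Put $\psi(s)=\frac12s^2+P(|s|)$. The thresholding operator is
$$
T(z)=\operatorname*{argmin}_{s\in\mathbb R}\{\psi(s)-zs\}.
$$
We always mean global minimizers. For $\zeta>1$ this differs from the formula in Section 4.1 of Zhang (2015), which selects a local minimizer and is not used by the coordinate descent algorithm of that paper.

The *gain* from replacing $s$ by $s^+\in T(z)$ is
$$
\Gamma=[\psi(s)-zs]-[\psi(s^+)-zs^+]\ge0.
$$
We also set $\omega(s)=\int_0^s\min(|u|,1)^{1/2}\,du$.

**Proposition 2.**

*(i) If $\zeta\le1$, then $T$ is single-valued and continuous. It vanishes exactly on $[-\tau,\tau]$, where $\tau=P'(0+)$, and $T(\psi'(s))=s$ for $s\ne0$. Moreover $\Gamma\ge\frac{1-\zeta}2(s-s^+)^2$.*

*(ii) If $\zeta=1$, then $\Gamma\ge\frac{\psi''(1)}{64}|\omega(s)-\omega(s^+)|^2$. For all real $s,s'$,*
$$
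\min\{|s-s'|^{3/2},|s-s'|\}\le8|\omega(s)-\omega(s')|.
$$

*(iii) If $\zeta>1$, then $\psi(s)/s$ has a unique minimizer $\theta$ on $(0,\infty)$. Put $\tau=\psi(\theta)/\theta$ and $h=\psi''(\theta)$. Then $\psi'(\theta)=\tau$ and $0<h<1$. The operator $T$ is odd, $T(z)=\{0\}$ for $0\le z<\tau$, and $T(\tau)=\{0,\theta\}$. For $z>\tau$, $T(z)$ is the unique root of $\psi'(s)=z$ in $(\theta,\infty)$.*

*(iv) Let $\zeta>1$, and let $s=0$ or $|s|\ge\theta$. If $\operatorname{sgn}s=\operatorname{sgn}s^+$, then $\Gamma\ge\frac h2(s-s^+)^2$. Otherwise, as $\Gamma\to0$, one of $s,s^+$ is $0$, the other is $\sigma\theta+o(1)$, and $z=\sigma\tau+o(1)$, where $\sigma=\pm1$. In both cases $z=\psi'(s)+o(1)$ if $s\ne0$. The error terms are uniform in $s$ and $z$.*

### 4.2 Coordinate Descent for Regression

Let $L$ be the least squares loss and let $\|X_j\|=1$ for all $j$. Write $A=X^TX=(a_{ij})$ and $c=X^Ty$. One sweep of coordinate descent sets, for $j=1,\dots,p$,
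$$
b_j^{(t+1)}\in T(z_j),\qquad z_j=c_j-\sum_{i<j}a_{ji}b_i^{(t+1)}-\sum_{i>j}a_{ji}b_i^{(t)}. \tag{2}
$$
We call $z_j$ the *score* of the update. The current value is kept whenever it belongs to $T(z_j)$. Each update lowers $F$ by its gain.

Throughout we write
$$
\Delta_t=b^{(t+1)}-b^{(t)},\qquad F_*=\lim_tF(b^{(t)}),\qquad E_t=F(b^{(t)})-F_*,\qquad d_t=E_t-E_{t+1}.
$$
Let $U$ be the strictly upper triangular part of $A$. The optimality conditions $z_j\in\partial\psi(b_j^{(t+1)})$ give
$$
g^{(t+1)}:=U\Delta_t\in\partial F(b^{(t+1)}). \tag{3}
$$

### 4.3 PALM for Classification and Robust Regression

PALM also visits the coordinates cyclically. At the current vector $b$ it replaces $b_j$ by a minimizer of
$$
\nabla_jL(b)(s-b_j)+\tfrac12\mu_j^{(t)}(s-b_j)^2+P(|s|).
$$
As in Bolte et al. (2014), we require $\Lambda_j+\delta\le\mu_j^{(t)}\le M$. Here $\delta>0$ and $M$ are constants, and $\Lambda_j$ is a Lipschitz constant of $\nabla_jL$ in $b_j$. The descent lemma and the optimality conditions then give
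$$
\|\Delta_t\|^2\le Cd_t,\qquad \|g^{(t+1)}\|\le C\|\Delta_t\|\ \text{ for some } g^{(t+1)}\in\partial F(b^{(t+1)}). \tag{4}
$$

## 5. Convergence Analysis

Our main result describes the three regimes of $\zeta$.

**Theorem 3.** *Let $P$ be a Bernstein penalty, and let $b^{(t)}$ be generated by (2).*

*(i) Let $\zeta<1$ and let Assumption A hold. For all $X$, $y$ and $b^{(0)}$, we have $\sum_t\|\Delta_t\|<\infty$, and $b^{(t)}$ converges to a coordinatewise minimizer of $F$.*

*(ii) Let $\zeta=1$ and let Assumption A hold. For all $X$, $y$ and $b^{(0)}$, the sequence $b^{(t)}$ converges to a coordinatewise minimizer of $F$, and $\sum_t\|\Delta_t\|^{3/2}<\infty$.*

*(iii) Let $\zeta=1$ and $P'''(0+)<\infty$. There are an invertible $5\times5$ design, a response and a starting point for which $\sum_t\|\Delta_t\|=\infty$.*

*(iv) Let $1<\zeta\le\infty$. There are an invertible $9\times9$ design and a response such that, for every $b^{(0)}$ in a neighborhood of $0$, the sequence $b^{(t)}$ has exactly two cluster points. Neither is critical, and every update has a unique minimizer.*

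*In particular, under Assumption A, coordinate descent converges for all data and all starting points if and only if $T$ is single-valued and continuous.*

Part (ii) is the hardest. There the decrease $d_t$ controls only $\|\Delta_t\|^3$, so we argue over blocks of sweeps, in three steps. First, the iterates are Hölder continuous with exponent $2/3$ when time is measured by $\sum\sqrt{d_t}$. Second, we construct slowly varying vectors $V_t$ with $\langle V_t,g^{(t)}\rangle\ge1$. By (3), the number of sweeps in a block is then at most the Riemann–Stieltjes sum $\sum_t\langle V_t,U\Delta_{t-1}\rangle$. Third, because $2/3>1/2$, Young's inequality bounds this sum, and the bound yields $\sum_t\sqrt{d_t}<\infty$.

**Remark 1.** The proof of Proposition 1 uses only that $P$ is nonnegative, continuous, nondecreasing, $C^1$ on $(0,\infty)$ and definable on bounded intervals. So part (i) also holds for MCP and SCAD whenever $\psi$ is strongly convex. This removes the cluster point hypothesis from the linear convergence theorem of Jiao et al. (2021).

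**Remark 2.** Part (iv) includes $P(s)=\lambda s^q$ with $0<q<1$. Its proof also applies to the $\ell_0$ penalty, with $\theta=\tau=\sqrt{2\lambda}$ and $h=1$. Hence the step size bound of Zeng et al. (2015) cannot be extended to its endpoint, and the spacer steps of Hazimeh and Mazumder (2020) cannot simply be omitted.

The failure in part (iv) is stable in the starting point, but it needs special data. Call $X$ *nonresonant* if, for every $j$,
$$
\sum_{l\ne j}m_la_{jl}\ne0\quad\text{for all nonzero }(m_l)_{l\ne j}\in\{-1,0,1\}^{p-1}.
$$
This holds almost surely if $n\ge2$ and the columns have a joint density on the product of unit spheres.

**Theorem 4.** *Let $P$ be any Bernstein penalty with $1<\zeta\le\infty$. In each of the following cases, every sequence generated by (2) has finite length and converges to a coordinatewise minimizer.*

*(i) $X$ is nonresonant and $y$ is arbitrary.*

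*(ii) $P$ is unbounded or $X$ has full column rank, and $y$ lies outside a Lebesgue null set that depends only on $X$ and $P$.*

For PALM the value of $\zeta$ plays no role. The only obstacle is escape to infinity.

**Theorem 5.** *Let Assumption A hold.*

*(i) For the least squares and Huber losses, every PALM sequence has finite length and converges to a critical point.*

*(ii) For the logistic loss, this conclusion holds for all data if and only if $\nu((0,u))>0$ for every $u>0$.*

The condition in (ii) holds for KEP, LOG and LFR and fails for EXP. So Zhang's theorem needs an additional hypothesis for logistic regression with EXP.

## 6. Two Explicit Designs

Any positive definite $A$ with unit diagonal and any $c$ arise from $X=A^{1/2}$ and $y=A^{-1/2}c$. The data can also be centered, by mapping $\mathbb R^p$ isometrically onto the mean-zero vectors of $\mathbb R^{p+1}$.

We take $A$ symmetric and circulant, with $a_{j,j-l}=a_l$ (indices modulo $p$), and $c=\bar c\,(1,\dots,1)^T$. List the computed values in order by setting $x_{pt+j}=b_j^{(t)}$. Then (2) becomes
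$$
x_k\in T\Big(\bar c-\sum_{l=1}^{p-1}a_lx_{k-l}\Big),\qquad k>p. \tag{5}
$$
Our two choices are
$$
\zeta=1:\qquad p=5,\quad(a_1,\dots,a_4)=\tfrac15(-1,1,1,-1),\quad\bar c=\tau; \tag{6}
$$
$$
\zeta>1:\qquad p=7,\quad(a_1,\dots,a_6)=\tfrac h{18}(-1,3,-4,-4,3,-1),\quad\bar c=\tau-\tfrac{h\theta}9. \tag{7}
$$
Both matrices are strictly diagonally dominant, hence positive definite.

In each case (5) has a solution that is positive for odd $k$ and zero for even $k$. Since $p$ is odd, every coordinate enters or leaves the model in every sweep. For (6) the positive values tend to zero but are not summable. For (7) they tend to $\theta$. Two further predictors steer the algorithm from the origin into this cycle.

## 7. Conclusion

For Bernstein penalties satisfying Assumption A, continuity of the thresholding operator is necessary and sufficient for cyclic coordinate descent to converge on all data. No coercivity is needed. With a discontinuous operator, convergence can fail only for resonant designs.

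We do not know whether Assumption A can be dropped when $\zeta\le1$, or whether the exponent $3/2$ in Theorem 3(ii) can be replaced by every exponent above one.

## Appendix A. Auxiliary Results

The first lemma removes the coordinates that tend to infinity. Let $b^k$ be a sequence such that $Xb^k$ is bounded and $F(b^k)\to F_*\in\mathbb R$. After passing to a subsequence, $Xb^k$ converges and the indices split into sets $I$ and $J$ as follows: $b_j^k$ converges for $j\in I$, and $\sigma_jb_j^k\to\infty$ for $j\in J$, with $\sigma_j=\pm1$. If $J\ne\emptyset$, then $P(\infty)<\infty$. Define
$$
G(b)=L(b)+\sum_{j\in I}P(|b_j|)+\sum_{j\in J}P(\infty),\qquad K=\{v:v_I=0,\ Xv=0\}.
$$
Let $\Pi$ be the orthogonal projection onto $K^\perp$, and let $O=\{b:\sigma_jb_j>0\text{ for }j\in J\}$. For $b\in O$, let $e(b)$ have entries $\sigma_jP'(|b_j|)$ on $J$ and zero on $I$.

**Lemma 6.**

*(a) We have $F\le G=G\circ\Pi$, and $\Pi b^k$ converges to a point $\xi$ with $G(\xi)=F_*$.*

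*(b) There is $v\in K$ with $\sigma_jv_j\ge1$ for all $j\in J$.*

*(c) Let $b\in O$, $g\in\partial F(b)$ and $\tilde g=g-e(b)$. Then $\tilde g\in\partial G(\Pi b)$, $\tilde g\perp K$ and $\|\tilde g\|\le(1+\|v\|)\|g\|$.*

*Proof.* (a) The inequality holds because $P$ is nondecreasing. The function $G$ depends only on $(b_I,Xb)$, and this linear map has kernel $K$. Hence $G=G\circ\Pi$ and $\Pi b^k$ converges. Also $G(b^k)-F(b^k)\to0$.

(b) Take $v=b^k-\Pi b^k$ for a large $k$.

(c) The description of subgradients in Section 2 gives $\tilde g\in\partial G(b)=\partial G(\Pi b)$. This vector is the sum of $X^T\nabla\ell(Xb)$ and a vector supported on $I$, so it is orthogonal to $K$. Therefore
$$
\|e(b)\|_1\le\langle e(b),v\rangle=\langle g,v\rangle\le\|v\|\|g\|.\qquad\square
$$

The next lemma is the usual KL summation (Attouch et al., 2013; Bolte et al., 2014).

**Lemma 7.** *Suppose that (4) holds and that $0<E_t^\gamma\le C\|g^{(t)}\|$ for $t\ge t_0\ge1$, where $0<\gamma\le1$. Then*
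$$
\sum_{k=t_0}^{t-1}\|\Delta_k\|\le\|\Delta_{t_0-1}\|+C\int_{E_t}^{E_{t_0}}s^{-\gamma}\,ds.
$$

*Proof.* We have $\|\Delta_k\|^2\le Cd_kE_k^{-\gamma}\|\Delta_{k-1}\|$, so $2\|\Delta_k\|\le\|\Delta_{k-1}\|+Cd_kE_k^{-\gamma}$. Sum over $k$, using $d_kE_k^{-\gamma}\le\int_{E_{k+1}}^{E_k}s^{-\gamma}ds$. $\square$

We now construct the ascent directions. Differentiation along definable curves is the classical route to gradient inequalities (Kurdyka, 1998). We apply it to $2^p$ curves at once, so that Fact 3 can be used.

**Lemma 8.** *Let $L$ be the least squares loss, let Assumption A hold, and let $G$ and $\xi$ be as above. Put*
$$
Z_s=\{(b,g):\|b-\xi\|\le1,\ g\in\partial G(b),\ s\le G(b)-G(\xi)\le s^{1/4}\}.
$$
*There are $\beta\in(0,1)$ and $C$ such that, for every small $s>0$, some map $V:Z_s\to\mathbb R^p$ satisfies*
$$
\langle V(b,g),g\rangle\ge1,\qquad\|V(b,g)\|\le2s^{-\beta},\qquad\|V(b,g)-V(b',g')\|\le C\Big(1+\frac{\|b-b'\|}s\Big).
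$$

*Proof.* The family $Z_s$ is definable. So it is either empty for all small $s$, and there is nothing to prove, or nonempty for all small $s$.

Let $N=2^p$. For a tuple $w=((b_i,g_i))_{i\le N}\in Z_s^N$, let $M(s,w)\in[0,\infty]$ be the infimum of $\max_i\|V_i\|$ over all vectors $V_1,\dots,V_N$ with
$$
\langle V_i,g_i\rangle\ge1,\qquad\|V_i-V_j\|\le10\big(1+\|b_i-b_j\|/s\big). \tag{8}
$$
Put $\bar M(s)=\sup_w\min\{M(s,w),1/s\}$. By Fact 1 there is a definable curve $w(s)=((b_i(s),g_i(s)))_i\in Z_s^N$ with $M(s,w(s))\ge\bar M(s)/2$. We claim that $V_i=5\dot b_i(s)$ satisfies (8) for small $s$.

The function $G(b_i(s))-G(\xi)$ lies between $s$ and $s^{1/4}$, so its expansion has a leading exponent $a\in[1/4,1]$. Each entry of $b_i(s)$ is identically zero or of constant sign for small $s$. The chain rule therefore gives
$$
\langle\dot b_i(s),g_i(s)\rangle=\frac d{ds}G(b_i(s))=(a+o(1))\frac{G(b_i(s))-G(\xi)}s\ge\frac15.
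$$
Next let $f$ be a nonzero entry of $b_i-b_j$. If its leading exponent is less than $2$, then $|\dot f|\le2|f|/s$ for small $s$. Otherwise $\dot f\to0$. Thus $\|\dot b_i-\dot b_j\|\le2\|b_i-b_j\|/s+o(1)$, which proves the claim.

The expansions of the bounded curves $b_i$ also give $5\|\dot b_i(s)\|\le s^{-\beta}$ for some $\beta\in(0,1)$ and all small $s$. Hence $\bar M(s)\le2s^{-\beta}<1/s$. It follows that $M(s,w)\le2s^{-\beta}$ for every $w\in Z_s^N$. The infimum is attained by compactness.

Give $Z_s$ the metric that equals $10(1+\|b-b'\|/s)$ between distinct points $(b,g)$ and $(b',g')$. Fact 3, applied to the sets $\{V:\langle V,g\rangle\ge1,\ \|V\|\le2s^{-\beta}\}$, completes the proof. $\square$

The last lemma is the inequality of Young (1936), with an additive error allowed. The proof is his point-removal argument.

**Lemma 9.** *Let $\delta_1,\dots,\delta_m\ge0$, and write $W_{kl}=\delta_{k+1}+\dots+\delta_l$ and $W=W_{0m}$. Suppose that vectors $u_0,\dots,u_m$ and $V_1,\dots,V_m$ satisfy, for $k<l$,*
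$$
\|u_l-u_k\|\le B_1W_{kl}^{2/3},\qquad\|V_l-V_k\|\le B_0+B_2W_{kl}^{2/3}.
$$
*Then, with an absolute constant $C$,*
$$
\sum_{k=1}^m\langle V_k,u_k-u_{k-1}\rangle\le B_1W^{2/3}(\|V_m\|+mB_0)+CB_1B_2W^{4/3}.
$$

*Proof.* To a partition $0=k_0<\dots<k_r=m$ associate the sum $\sum_i\langle V_{k_i},u_{k_i}-u_{k_{i-1}}\rangle$. If $r\ge2$, some interior point $k_i$ has $W_{k_{i-1}k_{i+1}}\le2W/(r-1)$. Removing it changes the sum by
$$
|\langle V_{k_i}-V_{k_{i+1}},u_{k_i}-u_{k_{i-1}}\rangle|\le B_0B_1W^{2/3}+B_1B_2\Big(\frac{2W}{r-1}\Big)^{4/3}.
$$
Start from the finest partition and remove points until only $\langle V_m,u_m-u_0\rangle$ remains. The result follows because $\sum_rr^{-4/3}<\infty$. $\square$

## Appendix B. The Proofs

### B.1 The Proof of Proposition 1

Suppose that (1) fails. Then there are $b^k$ and $g^k\in\partial F(b^k)$ with
$$
0<F(b^k)-F_*<1/k,\qquad(F(b^k)-F_*)^{1-1/k}>k\|g^k\|. \tag{9}
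$$
In each case of the proposition $Xb^k$ is bounded, because either $\ell$ is coercive or $b^k$ is bounded. Pass to a subsequence as in Lemma 6.

The function $G$ is subanalytic near $\xi$. This follows from Assumption A or, when $\min_j|b_j^k|\ge\theta$, from $\xi_j\ne0$ for $j\in I$. Lemma 6 and Fact 2 now give, for large $k$,
$$
(F(b^k)-F_*)^\gamma\le(G(\Pi b^k)-G(\xi))^\gamma\le C\|\tilde g^k\|\le C\|g^k\|.
$$
This contradicts (9) once $1-1/k\ge\gamma$ and $k\ge C$. $\square$

### B.2 The Proof of Proposition 2

(i) On $(0,\infty)$ we have $\psi''>1-\zeta\ge0$, and $\partial\psi(0)=[-\tau,\tau]$. So $\psi$ is strictly convex and superlinear, which gives the properties of $T$. Let $H$ be the interval between $s$ and $s^+$. Since $z\in\partial\psi(s^+)$ and the kink at zero contributes a nonnegative term,
$$
\Gamma\ge\int_H|s-u|\,\psi''(|u|)\,du\ge\frac{1-\zeta}2(s-s^+)^2.
$$

(ii) Now $\psi''$ is increasing and concave, with $\psi''(0+)=0$. So $\psi''(|u|)\ge\psi''(1)\min(|u|,1)$.

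Let $H$ have length $\delta$, and put $M=\max_H|u|\ge\delta/2$ and $M_1=\min(M,1)$. On the quarter of $H$ next to an endpoint of modulus $M$, we have $\min(|u|,1)\ge M_1/2$. The integral of $|s-u|$ over this quarter is at least $\delta^2/32$. Hence
$$
\Gamma\ge\frac{\psi''(1)}{64}\delta^2M_1,\qquad\frac\delta4\sqrt{M_1/2}\le|\omega(s)-\omega(s^+)|\le\delta\sqrt{M_1}.
$$
The bounds on $\omega$ hold for any two points, and $M_1\ge\min(\delta,1)/2$. Both claims follow.

(iii) The function $k(s)=s\psi'(s)-\psi(s)$ has $k(0+)=0$, since $0\le sP'(s)\le P(s)$. Its derivative is $s\psi''(s)$, and $\psi''$ increases strictly from $1-\zeta<0$ to $1$. So $k$ changes sign exactly once, at a point $\theta$ with $0<\psi''(\theta)<1$.

As $(\psi(s)/s)'=k(s)/s^2$, we get $\psi'(\theta)=\tau$ and $\psi(s)\ge\tau|s|$, with equality only at $0$ and $\pm\theta$. This determines $T(z)$ for $|z|\le\tau$. If $z>\tau$, every $s<\theta$ satisfies $\psi(s)-zs>(\tau-z)\theta=\psi(\theta)-z\theta$. So the minimizer lies in $[\theta,\infty)$, where $h\le\psi''<1$.

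(iv) By symmetry let $z\ge0$, so that $s^+\ge0$. If $s$ and $s^+$ are positive, then $z=\psi'(s^+)$, and the claims follow from $h\le\psi''<1$. The case $s=s^+=0$ is trivial. If $s<0$, then $\Gamma\ge\psi(\theta)$, which is excluded as $\Gamma\to0$. Two cases remain.

- If $s=0<s^+$, then $\Gamma\ge\theta(z-\tau)\ge\theta h(s^+-\theta)\ge0$.
- If $s^+=0<s$, then $z\le\tau$ and $\Gamma\ge\frac h2(s-\theta)^2+\theta(\tau-z)$.

In both cases the claims follow. $\square$

### B.3 The Proof of Theorem 3(i) and (ii)

If some $E_t$ vanishes, the sequence is constant from then on, by Proposition 2. So assume that $E_t>0$ for all $t$. The graph of $T$ is closed, so the limit of a convergent sequence (2) is a coordinatewise minimizer.

For $\zeta<1$, Proposition 2(i) and (3) give (4). Proposition 1 and Lemma 7 then give finite length. This proves (i).

Now let $\zeta=1$, and put $W(t,t')=\sum_{k=t}^{t'-1}\sqrt{d_k}$. By Proposition 2(ii), $|\omega(b_j^{(t')})-\omega(b_j^{(t)})|\le CW(t,t')$ for each $j$. Hence
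$$
\|b^{(t')}-b^{(t)}\|\le CW(t,t')^{2/3}\quad\text{whenever }W(t,t')\le1. \tag{10}
$$
It suffices to prove $\sum_t\sqrt{d_t}<\infty$. Then (10) shows that the sequence is Cauchy and that $\sum_t\|\Delta_t\|^{3/2}<\infty$.

**Claim.** There is $\kappa\in(0,1]$ such that every large $t$ admits $t'>t$ with
$$
W(t,t')\le E_t^{\kappa-1}(E_t-E_{t'}). \tag{11}
$$

By concavity, the right side is at most $(E_t^\kappa-E_{t'}^\kappa)/\kappa$. Summing over consecutive blocks therefore gives $\sum_t\sqrt{d_t}<\infty$.

Suppose that the claim is false. Then there are times $t_i\to\infty$ for which no $t'$ satisfies (11) with $\kappa=1/i$. The vectors $Xb^{(t_i)}$ are bounded. Pass to a subsequence as in Lemma 6, which provides $G,\xi,\Pi,v$, and take $\beta$ from Lemma 8. All constants below are independent of $i$.

Put $a=\min(1-\beta,1/2)$. For large $i$ write $t=t_i$ and $E=E_t$. Let $t'>t$ be the first time at which
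$$
W(t,t')\ge E^a\quad\text{or}\quad E_{t'}\le E/2.
$$
It exists because $E_k\to0$. Write $W=W(t,t')$ and $m=t'-t$. Since $\sqrt{d_{t'-1}}\le E^{1/2}\le E^a$, we have $W\le2E^a$. We will show that
$$
W\le CE^{a/3-1}(E-E_{t'}). \tag{12}
$$
If $E_{t'}\le E/2$, this follows from $W\le4E^{a-1}(E-E_{t'})$. So assume that $E_{t'}>E/2$, and hence $E^a\le W\le2E^a$.

*Step 1: the block lies in $Z_s$ for $s=E/2$.* Let $t<k\le t'$. By (10), $\|b^{(k)}-b^{(t)}\|\to0$ as $i\to\infty$, uniformly in $k$. So $b^{(k)}\in O$ and $\Pi b^{(k)}$ is close to $\xi$. By (3) and (10), $\|g^{(k)}\|\le Cd_{k-1}^{1/3}\le CE^{1/3}$.

Put $\tilde g^{(k)}=g^{(k)}-e(b^{(k)})$. Lemma 6 and Fact 2 give, for large $i$,
$$
s<E_k\le G(\Pi b^{(k)})-G(\xi)\le C\|\tilde g^{(k)}\|^{1/\gamma}\le CE^{1/3}\le s^{1/4}.
$$
Thus $(\Pi b^{(k)},\tilde g^{(k)})\in Z_s$.

*Step 2: ascent directions for $F$.* With $V$ from Lemma 8, set
$$
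V_k=V(\Pi b^{(k)},\tilde g^{(k)})+2s^{-\beta}v.
$$
Then $\sigma_j(V_k)_j\ge0$ for $j\in J$, so $\langle V_k,e(b^{(k)})\rangle\ge0$. Since $v\perp\tilde g^{(k)}$, it follows that $\langle V_k,g^{(k)}\rangle\ge1$. By Lemma 8 and (10), for $t<k<l\le t'$,
$$
\|V_l-V_k\|\le C+CE^{-1}W(k,l)^{2/3}.
$$
Also, every $V_k$ has norm at most $CE^{-\beta}$.

*Step 3: counting the sweeps.* Apply Lemma 9 with $u_k=Ub^{(k)}$ and weights $\sqrt{d_{k-1}}$. By (3),
$$
m\le\sum_{k=t+1}^{t'}\langle V_k,u_k-u_{k-1}\rangle\le CW^{2/3}(E^{-\beta}+m)+CE^{-1}W^{4/3}.
$$
As $W\to0$, the term $CW^{2/3}m$ can be absorbed on the left. Using $E^a\le W\le2E^a$ and $\beta\le1-a$, we obtain
$$
m/W\le CE^{-\beta-a/3}+CE^{a/3-1}\le CE^{a/3-1}.
$$
The Cauchy–Schwarz inequality gives $W^2\le m(E-E_{t'})$, and (12) follows.

For large $i$, (12) implies (11) with $\kappa=a/4$, and hence with $\kappa=1/i$. This contradicts the choice of $t_i$ and proves the claim. $\square$

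### B.4 The Proof of Theorem 3(iii)

Use the design (6). Put $\varphi(s)=\psi'(s)-\tau$ for $s>0$, and $\varphi(0)=0$. Since $\zeta=1$, we have $0<\varphi(s)\le\frac12P'''(0+)s^2$ for $s>0$. We first construct a positive solution of
$$
\epsilon_{m-1}=\epsilon_m+5\varphi(\epsilon_{m+1}),\qquad m\ge1,\qquad\epsilon_0=\tau. \tag{13}
$$
Fix $N$, set $\epsilon_{N+1}=\epsilon_N=s\ge0$, and run the recursion backward. The resulting $\epsilon_0$ is continuous in $s$, vanishes at $s=0$, and is at least $s$. So some $s$ gives $\epsilon_0=\tau$.

These finite sequences are nonincreasing and lie in $[0,\tau]$. A diagonal limit as $N\to\infty$ gives a nonincreasing nonnegative solution of (13). If one term vanished, so would the next, and the recursion would give $\epsilon_0=0$. So all terms are positive. Their limit is a zero of $\varphi$, hence $0$.

By (13), $\epsilon_{m-1}\le\epsilon_m(1+C\epsilon_m)$. Therefore $\tau\le\epsilon_m\exp(C\sum_{k\le m}\epsilon_k)$, which forces $\sum_m\epsilon_m=\infty$.

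Now set $x_{2m+1}=\epsilon_m$ and $x_{2m}=0$. For $m\ge2$, the scores in (5) at $k=2m+2$ and $k=2m+3$ are
$$
\tau-\tfrac15(\epsilon_{m-1}-\epsilon_m)\in[0,\tau],\qquad\tau+\tfrac15(\epsilon_{m-1}-\epsilon_m)=\psi'(\epsilon_{m+1}).
$$
So this sequence solves (5), starting from $b^{(0)}=(\epsilon_0,0,\epsilon_1,0,\epsilon_2)^T$. Each value $\epsilon_m$ is replaced by zero one sweep later. Hence $\sum_t\|\Delta_t\|_1\ge\sum_m\epsilon_m=\infty$. $\square$

### B.5 The Proof of Theorem 3(iv)

*Step 1: a cycle with seven predictors.* Use the design (7), and let $\eta>0$ be small. We look for solutions of (5) of the form
$$
x_{2m}=0,\qquad x_{2m+1}=\theta+\eta2^{-m}f_m,\qquad0.9\le f_m\le1.1. \tag{14}
$$
Suppose that the six terms ending with $x_{2m+1}$ have this form. Since $a_1+a_3+a_5=-h/9$, the next score is
$$
\tau+\frac{h\eta2^{-m}}{18}(f_m+8f_{m-1}-12f_{m-2}).
$$
The bracket is at most $-0.9$. So the score lies in $(0,\tau)$ for small $\eta$, and $x_{2m+2}=0$. Since also $a_2+a_4+a_6=-h/9$, the following score is
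$$
\tau+\frac{h\eta2^{-m}}{18}(-3f_m+8f_{m-1}+4f_{m-2})>\tau.
$$
We have $T(\tau+\delta)=\theta+\delta/h+O(\delta^2)$ as $\delta\downarrow0$. Therefore
$$
f_{m+1}=\tfrac19(-3f_m+8f_{m-1}+4f_{m-2})+O(\eta2^{-m}). \tag{15}
$$

The linear part of (15) has characteristic polynomial $(r-1)(r+2/3)^2$. So it fixes constant sequences, and its companion matrix has bounded powers.

Suppose that six consecutive terms have the form (14), with their three values $f_m$ within $\epsilon$ of $1$. The errors in (15) sum to $O(\eta)$. By variation of constants, each new value satisfies $|f_m-1|\le C(\epsilon+\eta)$ as long as the earlier ones lie in $[0.9,1.1]$. Here $C$ does not depend on $m$, $\epsilon$ or $\eta$. Fix $\epsilon$ with $C\epsilon\le1/20$, and then $\eta$ with $C\eta\le\min(\epsilon/2,1/20)$. By induction, (14) holds forever and no score equals $\pm\tau$.

In particular, this applies to the starting point
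$$
b^\circ=(\theta+\eta,\,0,\,\theta+\eta/2,\,0,\,\theta+\eta/4,\,0,\,\theta+\eta/8)^T,
$$
whose orbit has $|f_m-1|\le\epsilon/2$ for all $m$. Its first sweep has no ties. So the first sweep is continuous near $b^\circ$ and produces exact zeros at even $k$. After that sweep, the induction applies to every starting point near $b^\circ$.

The two cluster points are $\theta(1,0,1,0,1,0,1)^T$ and $\theta(0,1,0,1,0,1,0)^T$. At a coordinate with $b_j=\theta$,
$$
\frac{\partial F}{\partial b_j}=\tau-\bar c+\sum_{i\ne j}a_{ji}b_i.
$$
This equals $2h\theta/9$ at the first point for $j=5$, and $h\theta/18$ at the second point for $j=6$. So neither point is critical.

*Step 2: starting from the origin.* Add a coordinate $0$, updated first, and a coordinate $8$, updated last. For $1\le j\le7$, let $z_j^\circ=\psi'(b_j^\circ)$ if $j$ is odd and $z_j^\circ=0$ if $j$ is even. Then $T(z_j^\circ)=\{b_j^\circ\}$. For a large number $R$, set
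$$
a_{0j}=\frac1R\Big(\bar c-\sum_{1\le i<j}a_{ji}b_i^\circ-z_j^\circ\Big),\quad a_{j8}=0,\quad a_{08}=\frac1R,\quad c_0=\psi'(R),\quad c_8=Rc_0.
$$
The enlarged symmetric matrix, with unit diagonal, is positive definite for large $R$.

Start from $0$. The first sweep gives $b_0=R$, then $(b_1,\dots,b_7)=b^\circ$, and then $b_8=T(c_8-1)$. Since $|T(z)-z|\le\tau$, we have $b_8=c_8+O(1)$.

In the second sweep the score of coordinate $0$ is therefore $O(1/R)$, so $b_0=0$. Coordinates $1,\dots,7$ then follow Step 1, and $b_8=T(c_8)=c_8+O(1)$. The seven middle coordinates stay bounded independently of $R$, so the same happens in every later sweep.

No tie occurs. For starting points near $0$, the first sweep therefore ends close to the vector found above, and the same argument applies. The partial derivatives computed in Step 1 are unchanged, because $b_0=0$ and $a_{j8}=0$. $\square$

### B.6 The Proof of Theorem 4

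After one sweep, every coordinate is zero or has modulus at least $\theta$. Call an update a *switch* if it changes the sign of its coordinate, where signs take values in $\{-1,0,1\}$. The gains tend to zero. By Proposition 2(iv), a late update changes its coordinate by $\theta m+o(1)$, where $m\in\{-1,0,1\}$ is nonzero exactly for a switch.

Suppose first that there are finitely many switches. Then the signs and the support $S$ are eventually fixed. By Proposition 2(iv) and (3), the problem with design $X_S$ satisfies (4). Either the sequence is eventually constant, or the second statement of Proposition 1 and Lemma 7 give finite length. The limit is a coordinatewise minimizer because $T$ has a closed graph. It remains to exclude infinitely many switches.

(i) Consider a late switch of coordinate $i$, and suppose that $b_j\ne0$ at that moment for some $j\ne i$. The preceding update of $j$ had score $\psi'(b_j)$. Its next update has score $\psi'(b_j)+o(1)$, by Proposition 2(iv). Between these two updates every other coordinate is updated exactly once. Hence
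$$
\theta\sum_{l\ne j}a_{jl}m_l=o(1),\qquad m_l\in\{-1,0,1\},\quad m_i\ne0.
$$
There are finitely many such sums, and none is zero by nonresonance. So at every sufficiently late switch all other coordinates vanish. The whole vector is then $0$ just before or just after the switch.

If this happened infinitely often, the nonincreasing objective would eventually equal $F(0)$. All later gains would vanish, and every update would keep its current value. This is a contradiction.

(ii) Here $F$ is coercive, so the iterates are bounded. Suppose that coordinate $i$ switches infinitely often. Let $b$ be a cluster point of the vectors just before these switches, and put $r=y-Xb$. The score of coordinate $j$ at $b$ is $b_j+X_j^Tr$. Proposition 2(iv) gives
$$
b_i\in\{0,\pm\theta\},\qquad b_i+X_i^Tr=\pm\tau.
$$
So $r$ lies on one of finitely many hyperplanes that do not depend on $y$.

Let $j\ne i$ and $b_j\ne0$. Compare the score of $j$ with its value at the last update of $j$, and pass to the limit. This gives
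$$
X_j^Tr=\operatorname{sgn}(b_j)P'(|b_j|)-\theta\sum_{l\ne j}a_{jl}m_l
$$
for some $m_l\in\{-1,0,1\}$. Since $P'$ has a smooth inverse, $b$ is one of finitely many smooth functions of $r$. Each is defined on an open set and does not depend on $y$.

Thus $y=r+Xb$ lies in a finite union of smooth images of relatively open subsets of hyperplanes. This union is a null set. $\square$

### B.7 The Proof of Theorem 5

By (4), $g^{(t)}\to0$, so the limit of a convergent sequence is critical. We may again assume that $E_t>0$ for all $t$. Proposition 1 and Lemma 7 prove (i). They also prove the conclusion of (ii) for bounded sequences.

*Sufficiency in (ii).* The condition on $\nu$ and the formula $P'(s)=\int ue^{-su}\nu(du)$ imply
$$
e^{\epsilon s}P'(s)\to\infty\quad(s\to\infty)\qquad\text{for every }\epsilon>0. \tag{16}
$$
Absorb the labels into the rows of $X$. Write $b=b^{(t)}$, $g=g^{(t)}$, $u=Xb$ and $w_i=1/(1+e^{u_i})$. The $u_i$ are bounded below.

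Consider a subsequence with $\|b\|\to\infty$. Refine it so that the indices split into $I$ and $J\ne\emptyset$ as in Appendix A, and put $\varrho=\min_{j\in J}|b_j|$. Refine it again so that each $u_i$ converges in $(-\infty,\infty]$ and each $u_i/\varrho$ converges in $[0,\infty]$. Let $R_0$ be the set of rows where $u_i$ has a finite limit, and let $R_1$ be the set where $u_i/\varrho\to0$.

For $k=0,1$, let
$$
K_k=\{v:v_I=0,\ (Xv)_i=0\text{ for }i\in R_k\},
$$
and let $\Pi_k$ project onto $K_k^\perp$. Then $\Pi_0b$ converges and $\Pi_1b=o(\varrho)$. Fix one late iterate and put $v^k=b-\Pi_kb\in K_k$. These vectors satisfy $\sigma_jv_j^k\ge1$ on $J$, and $(Xv^0)_i\ge1$ for $i\notin R_0$. Along the subsequence,
$$
\langle g,v^k\rangle=\langle e(b),v^k\rangle-\sum_{i\notin R_k}w_i(Xv^k)_i.
$$
For $k=1$ the last sum is $O(e^{-\epsilon\varrho})$ for some $\epsilon>0$, while $\langle e(b),v^1\rangle\ge\|e(b)\|_1\ge P'(\varrho)$. By (16),
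$$
P'(\|b\|)\le\|e(b)\|_1\le C\|g\|. \tag{17}
$$
The identity for $k=0$ then gives $\sum_{i\notin R_0}w_i\le C\|g\|$.

Define $G$ as in Appendix A, but keep only the rows $R_0$ in the loss. Then $G=G\circ\Pi_0$ and $G(b)\to F_*$. By the last two bounds, $G$ has a subgradient of norm at most $C\|g\|$ at $\Pi_0b$. Eventually $F(b)\le G(b)+2\sum_{i\notin R_0}w_i$. Fact 2 therefore gives $E_t\le C\|g^{(t)}\|$ along the subsequence.

The same bound holds along bounded subsequences, by Proposition 1. So no subsequence has $\|g^{(t)}\|/E_t\to0$, and the bound holds for all large $t$. Lemma 7 with $\gamma=1$ yields $\|b^{(t)}\|\le C+C\log(1/E_t)$. Since the steps are bounded, there is $\epsilon>0$ with
$$
\|g^{(t)}\|^2\le CE_{t-1}\le Ce^{-\epsilon\|b^{(t)}\|}.
$$
For an unbounded sequence this contradicts (16) and (17). So the sequence is bounded.

*Necessity in (ii).* Suppose that $\nu((0,u_0))=0$ for some $u_0>0$. Then $P$ is bounded, and $P'(s)\le Ce^{-u_0s}$ for $s\ge1$. Take $n=p=1$, $X=u_0/2$ and $y=1$.

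The objective is bounded on $[0,\infty)$. By (4), all steps are therefore bounded by a constant $B$ that does not depend on $b^{(0)}\ge0$. For large $s$ we have $-L'(s)>P'(s-B)$. If $b^{(0)}$ is large, the optimality condition gives, by induction,
$$
\mu_1^{(t)}\Delta_t=-L'(b^{(t)})-P'(b^{(t+1)})\ge-L'(b^{(t)})-P'(b^{(t)}-B)>0.
$$
So the iterates increase. A finite limit would keep the steps bounded away from zero, which is impossible. Hence $b^{(t)}\to\infty$. $\square$
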